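\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informal}{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Restricted Eigenvalue from the Spectral Tail\\ with Applications to Sparse Linear Regression}
\author{Claude}
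\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for the Lasso usually rest on the Restricted Eigenvalue (RE) condition, which is hard to check for a given design. Kasiviswanathan and Rudelson showed that it can be obtained by compression. If $X\in\R^{n\times d}$ is fixed and $\Phi\in\R^{m\times d}$ is subgaussian, then $X\Phi^\top\Phi$ satisfies the RE condition of order $k$ when $k^2\log d\lesssim m\le\sr(X)/2$, where $\sr(X)$ is the stable rank. We show that the correct range is
\[
k\log(ed/k)\lesssim\min\{m,\sr(X)\},\qquad m\lesssim \sr(X)^2/k,
\]
and that each of these inequalities is necessary up to a constant factor. Within this range we determine $\|X\Phi^\top\Phi z\|$ up to a factor $1\pm\eps$ on the whole RE cone. We also remove the stable rank assumption. For every $X$ and every $m\gtrsim k\log(ed/k)$, the restricted eigenvalue is at least a constant times $m^{-1/2}$ times the Frobenius distance from $X$ to the matrices of rank $q$, where $q\asymp k\log(ed/k)+\sqrt{km}$. For $n\le d/2$, every sequence of singular values is realized by a matrix for which an upper bound of the same form holds. Improved estimation and prediction bounds for the Lasso follow.
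\end{abstract}

\section{Introduction}
Sparse linear regression asks for an estimate of a $k$-sparse vector $\theta^\star\in\R^d$ from $n\ll d$ observations
\[
y=M\theta^\star+w,
\]
where $M\in\R^{n\times d}$ is a known design and $w$ is noise. The Lasso solves this problem accurately when $M$ satisfies the \emph{restricted eigenvalue} (RE) condition of \citet{BRT}, that is, when $M$ does not shrink approximately sparse vectors too much. One would therefore like to have families of designs that satisfy this condition while allowing strong correlations.

\citet{KR18} introduced such a family. They take a deterministic $X\in\R^{n\times d}$ and a subgaussian $\Phi\in\R^{m\times d}$ with entries of variance $1/m$, and form $Z=X\Phi^\top\Phi$. This matrix has mean $X$, and it can be computed from $\Phi$ and the compressed rows of $X$. Write $\sr(X)=\|X\|_F^2/\|X\|^2$ for the stable rank. Their main theorem states that, with high probability, the restricted eigenvalue of $Z$ is at least $\|X\|_F/(32\sqrt m)$ provided that
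\begin{equation}\label{eq:old}
k^2\log d\lesssim m\le \sr(X)/2 .
\end{equation}
A remark following that theorem attributes the quadratic dependence on $k$ to the model itself.

Two questions remain. For which $m$ does the conclusion actually hold? And what is true when the stable rank is small, as it is whenever a few singular values dominate? We answer both. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, and define its \emph{spectral tail} by
\[
\Delta_q(X)=\Big(\sum_{i>q}\sigma_i^2\Big)^{1/2}=\min_{\rank(X')\le q}\|X-X'\|_F .
\]

\begin{informal}[See Theorems~\ref{thm:main} and~\ref{thm:converse}, Corollary~\ref{cor:window}]
Let $m\gtrsim k\log(ed/k)$ and $q\asymp k\log(ed/k)+\sqrt{km}$. Each of the following holds with high probability.
\begin{enumerate}
\item If $\sr(X)\ge q$, then for all $z$ in the RE cone,
\begin{equation}\label{eq:informal}
\|X\Phi^\top\Phi z\|^2=(1\pm\eps)\Big(\|Xz\|^2+\frac{\|X\|_F^2}{m}\|z\|^2\Big).
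\end{equation}
\item For an arbitrary $X$, the restricted eigenvalue of $X\Phi^\top\Phi$ is at least $(1-\eps)\Delta_q(X)/\sqrt m$.
\item If $n\le d/2$, then for any prescribed singular values there is an $X$ for which this restricted eigenvalue is at most $C\Delta_{cq}(X)/\sqrt m$.
\end{enumerate}
\end{informal}

\noindent\textbf{Main Features of the Result.}
Both ends of \eqref{eq:old} are replaced by optimal ones. The lower end drops from $k^2\log d$ to $k\log(ed/k)$, and the upper end rises from $\sr(X)$ to $\sr(X)^2/k$. Some upper limit has to exist, since $Z\to X$ as $m\to\infty$ and $X$ may have a zero column. The limit turns out to be free of $d$ and of logarithms, and it can be much larger than the rank of $X$.

The second statement needs no hypothesis on $X$, and its bound can be read off a singular value decomposition. For example, if $\sigma_1=\sqrt n$ and $\sigma_2=\dots=\sigma_n=1$, then $\sr(X)<2$ and the range \eqref{eq:old} is empty. However, $\Delta_q(X)\ge\|X\|_F/2$ for all $q\le n/2$.

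\smallskip
\noindent\textbf{Applications to Sparse Linear Regression.}
Section~\ref{sec:apps} revisits the two regression problems of \citet{KR18}. Suppose here that the noise level is constant, that the first statement above applies, and that the columns of $X$ have norm at most $\|X\|_F/\sqrt m$. The last condition is automatic when $m\le\sr(X)$.
\begin{enumerate}
\item \textbf{Estimation with design $Z$.} If $y=Z\theta^\star+w$, the $\ell_2$-error of the Lasso is $O(\sqrt{mk\log d}/\|X\|_F)$. The earlier bound was $O(\sqrt m\,k^{3/2}/\|X\|_F)$.
\item \textbf{Prediction from compressed features.} If $y=X\theta^\star+w$ with $\|\theta^\star\|\le1$, the Lasso computed from $(Z,y)$ has prediction error $O\big(\|X\|_F^2/(nm)+k\log d/n\big)$. The first term is the cost of compression. It previously carried an extra factor $k^{3/2}$.
\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Restricted Eigenvalue Bounds.}
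For designs with independent rows, the RE condition is inherited from the population covariance \citep{RWY,RZ,Oli}. The rows of $X\Phi^\top\Phi$ are dependent, and we know of no published improvement of the theorem of \citet{KR18} for this model.

The closest later results concern a product with a single random factor. \citet{KR19} proved that $XR$ is a restricted isometry when $R$ is subgaussian and $\sr(X)\gtrsim k\log(d/k)$, and \citet{JLPY} proved a deviation inequality for such products on general sets. These results already imply a part of ours, although we have not seen the implication recorded. If $m\le c\,\sr(X)$ for a small $c$, they show that $X\Phi^\top$ is nearly a multiple of an isometry on all of $\R^m$. Composing this with the usual RE bound for $\Phi$ gives the range $k\log(ed/k)\lesssim m\le c\,\sr(X)$. That argument cannot pass $m=\rank(X)$, beyond which $X\Phi^\top$ has a kernel. The main new points here are the range $\sr(X)\lesssim m\lesssim\sr(X)^2/k$, formula \eqref{eq:informal} in that range, and the matching bounds in terms of the spectral tail.

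\smallskip
\noindent\textbf{Techniques.}
Our basic tool is the matrix deviation inequality of \citet{LMPV}. Lemma~\ref{lem:bilinear} is an estimate of a known type. For identically distributed rows it follows from the bounds on product processes of \citet{Men}, and for ellipsoids it is close to the approximate matrix product bound of \citet{CNW}. Decoupling by a random subset goes back to \citet{BT}. Lemma~\ref{lem:width} is a variant of a bound of \citet{Bel} on localized convex hulls, with the number of vertices replaced by a squared Frobenius norm. Its proof uses \v{S}id\'ak's inequality in the manner of \citet{Glu}. Setting aside the top singular values to raise an effective rank is also a familiar device; see, for instance, \citet{BLLT}. The necessity of the term $k\log(ed/k)$ rests on \citet{FPRU}.

\subsection{Preliminaries}
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the $\ell_p$-norm, $B_p^d$ for its unit ball, and $\Sph^{d-1}$ for the Euclidean sphere. For $J\subset[d]=\{1,\dots,d\}$, the vector $z_J$ and the matrix $M_J$ consist of the coordinates and the columns indexed by $J$. For a nonempty bounded set $A$ and a standard Gaussian vector $g$, put
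\[
\gamma(A)=\E\sup_{a\in A}|\ip ga|,\qquad \rad(A)=\sup_{a\in A}\|a\|.
\]
For a random variable $\xi$, let $\|\xi\|_{L_p}=(\E|\xi|^p)^{1/p}$ and $\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. We use Markov's inequality in the form $\Pr[|\xi|>e\|\xi\|_{L_p}]\le e^{-p}$.

Throughout, $X$ is a fixed nonzero $n\times d$ matrix. The $m\times d$ matrix $\Psi$ has independent entries with mean $0$, variance $1$ and $\psi_2$-norm at most $K$, and
\[
\Phi=\Psi/\sqrt m,\qquad Z=X\Phi^\top\Phi .
\]
No ordering of $m,n,d$ is assumed unless stated. The positive constants $C,c,C_0,c_0,\dots$ depend only on $K$, and those without a subscript may change from line to line. Appendix~\ref{app:prelim} states some standard facts that we use.

\smallskip
\noindent\textbf{Restricted Eigenvalue.} We use the same normalization as the main theorem of \citet{KR18}.
\begin{definition}
For $M\in\R^{n\times d}$, an integer $1\le k<d$ and $\alpha>0$, let $\RE(M,k,\alpha)$ be the infimum of $\|Mz\|/\|z_J\|$ over all $J\subset[d]$ with $|J|=k$ and all $z\neq0$ with $\|z_{J^c}\|_1\le\alpha\|z_J\|_1$.
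\end{definition}
Any such $z$ satisfies $\|z\|_1\le(1+\alpha)\sqrt k\|z\|$ and $\|z_J\|\le\|z\|$. Hence, for $s=\min\{(1+\alpha)^2k,d\}$,
\begin{equation}\label{eq:Ts}
\RE(M,k,\alpha)\ge\inf_{z\in T_s}\|Mz\|,\qquad\text{where } T_s=\{z\in\Sph^{d-1}:\|z\|_1\le\sqrt s\}.
\end{equation}

\section{Restricted Eigenvalue from the Spectral Tail}
Our main theorem compares $\|Zz\|$ with the deterministic norm
\[
N(z)=\Big(\|Xz\|^2+\frac{\|X\|_F^2}{m}\|z\|^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C_0$ for which the following holds. Let $1\le k<d$, $\alpha>0$, $\beta\in(0,1)$ and $\eps\in(0,1/2]$. Put $s=\min\{(1+\alpha)^2k,d\}$ and
\[
L=s\log\frac{ed}{s}+\log\frac2\beta,\qquad
q=\bigg\lceil C_0\bigg(\frac{L}{\eps^2}+\frac{\sqrt{sm\log(1/\eps)}}{\eps}\bigg)\bigg\rceil .
\]
Assume that $m\ge C_0L/\eps^2$.
\begin{enumerate}
\item[(a)] If $\sr(X)\ge q$, then with probability at least $1-\beta$,
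\[
(1-\eps)N(z)^2\le\|Zz\|^2\le(1+\eps)N(z)^2\qquad\text{for all } z\in T_s .
\]
On this event, $\RE(Z,k,\alpha)\ge(1-\eps)\|X\|_F/\sqrt m$.
\item[(b)] With no assumption on $X$, with probability at least $1-\beta$,
\[
\RE(Z,k,\alpha)\ge\inf_{z\in T_s}\|Zz\|\ge(1-\eps)\frac{\Delta_q(X)}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) contains Theorem~2.1 of \citet{KR18}. The hypotheses there are $\sr(X)\ge2m$, $\alpha^2k\ge1$ and $\alpha^2k(k\log d+\log(2/\beta))\le cm$ for a small constant $c$. They imply $s\le4\alpha^2k^2$ and $s\le L\le12cm$. For $\eps=1/2$ and $c$ small enough, this gives $m\ge4C_0L$ and $q\le2m\le\sr(X)$. Since our bounds are relative to $\|z\|$, they also remove the factor $1/k$ from Corollary~2.3 of that paper.

The leading constant $1$ in (a) is optimal for every $X$ when $m=o(d)$. Indeed, testing on the basis vector $e_j$ that selects the shortest column of $X$ gives $\RE(Z,k,\alpha)^2\le(1+\eps)(1+m/d)\|X\|_F^2/m$ on the same event.
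\end{remark}

The next theorem shows that the condition on $m$ and the order of $q$ cannot be improved, whatever the singular values are.

\begin{theorem}\label{thm:converse}
There are constants $c_1,C_1$ for which the following holds. Let $2\le k\le d/2$, $\alpha\ge1$, and $\ell=k\log(ed/k)$.
\begin{enumerate}
\item[(a)] If $m\le c_1\ell$, then $\RE(Z,k,\alpha)=0$ for every $X$ and every realization of $\Phi$.
\item[(b)] Let $n\le d/2$, let $\sigma_1\ge\dots\ge\sigma_n\ge0$, and let $X=(\diag(\sigma_1,\dots,\sigma_n)\ \ 0)\in\R^{n\times d}$. For any $m$, put $q=\lfloor c_1(\ell+\sqrt{km})\rfloor$. Then with probability at least $1-e^{-q}$,
\[
\RE(Z,k,\alpha)\le C_1\frac{\Delta_q(X)}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

Optimality is thus meant for fixed $\alpha\ge1$ and $\eps$, and for the worst choice of singular vectors. A particular $X$ can behave better (see Remark~\ref{rem:ext}). In terms of stable rank, the two theorems read as follows.

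\begin{corollary}\label{cor:window}
Let $k,\alpha,\ell$ be as in Theorem~\ref{thm:converse}, and let $1\le r\le d/2$ be an integer. There is a number $C_\alpha$, depending only on $K$ and $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] If $\min\{m,r\}\ge C_\alpha\ell$ and $m\le r^2/(C_\alpha k)$, then each $X$ with $\sr(X)\ge r$ satisfies $\RE(Z,k,\alpha)\ge\|X\|_F/(2\sqrt m)$ with probability at least $1-e^{-\ell}$.
\item[(b)] If $\min\{m,r\}\le\ell/C_\alpha$ or $m\ge C_\alpha r^2/k$, then the matrix $X=(\Id_r\ \ 0)$, of stable rank $r$, satisfies $\RE(Z,k,\alpha)=0$ with probability at least $1-e^{-r}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\eps=1/2$ and $\beta=e^{-\ell}$ in Theorem~\ref{thm:main}(a). In (b), either Theorem~\ref{thm:converse}(a) applies, or $r\le q$ in Theorem~\ref{thm:converse}(b), and then $\Delta_q(X)=0$.
\end{proof}

\noindent\textbf{Idea of the Proof of Theorem~\ref{thm:main}.}
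Let $\psi_1,\dots,\psi_m\in\R^d$ be the rows of $\Psi$. For $I\subset[m]$, put
\[
Y_i=\psi_i\psi_i^\top-\Id_d,\qquad S_I=\sum_{i\in I}Y_i,\qquad S=S_{[m]} .
\]
Since $X\Phi^\top$ may have a large kernel, we do not treat $Z$ as a product. We write it as its mean plus a sum of independent terms, $Z=X+XS/m$. Then
\begin{equation}\label{eq:expand}
\|Zz\|^2=\|Xz\|^2+\frac2m\ip{Xz}{XSz}+\frac1{m^2}\|XSz\|^2 .
\end{equation}
A decoupling argument shows that the last term is close to $\|X\|_F^2/m$ uniformly on $T_s$. This step needs no upper bound on $m$.

The only remaining danger is that the mean $Xz$ cancels the fluctuation through the middle term. That term is controlled by the Gaussian complexity of the vectors $Xz/N(z)$. Suppose that $\|X\|=1$ and $r=\sr(X)$. These vectors lie in the intersection of the unit ball with $\sqrt{sm/r}\,XB_1^d$, and we show that the complexity of this intersection is a small multiple of $\sqrt r$ as soon as $sm\ll r^2$. This gives part (a). Part (b) follows by capping the large singular values of $X$.

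\subsection{Proof of Theorem~\ref{thm:main}}
Section~\ref{sec:tools} collects the probabilistic tools. Section~\ref{sec:centered} treats the last term of \eqref{eq:expand}. Section~\ref{sec:finish} treats the middle term and completes the proof.

\subsubsection{Matrix Deviation Preliminaries}\label{sec:tools}
The rows of $\Psi$ are independent isotropic subgaussian vectors, so the following theorem applies to any subset of them.

\begin{theorem}[{\citealp[Theorem~1.4]{LMPV}}]\label{thm:dev}
Let $G$ consist of $m'$ fixed rows of $\Psi$, let $A\subset\R^d$ be bounded, and put $D=\sup_{a\in A}\big|\|Ga\|-\sqrt{m'}\|a\|\big|$. For every $p\ge0$, with probability at least $1-e^{-p}$,
\[
D\le C\big(\gamma(A)+\sqrt p\,\rad(A)\big).
\]
\end{theorem}
Integrating the tail gives the same bound for $\|D\|_{L_p}$ when $p\ge1$. We also need a consequence of the Hanson--Wright inequality.

\begin{theorem}[{\citealp[Theorem~2.1]{RV}}]\label{thm:HW}
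Let $M$ be a fixed matrix, and let $\xi$ be a random vector with independent coordinates of mean $0$, variance $1$ and $\psi_2$-norm at most $K$. Then $\big\|\,\|M\xi\|-\|M\|_F\big\|_{\psi_2}\le C\|M\|$.
\end{theorem}

The next lemma is a bilinear version of Theorem~\ref{thm:dev}. It matters for us that only one of the two sets is required to be small.

\begin{lemma}\label{lem:bilinear}
Let $T\subset B_2^d$ and $p\ge1$, and assume that $\Gamma:=\gamma(T)+\sqrt p\le\sqrt m$. For every $I\subset[m]$ and every bounded $A\subset\R^d$,
\[
\Big\|\sup_{a\in A,\,z\in T}|\ip a{S_Iz}|\Big\|_{L_p}\le C\sqrt m\,\big(\gamma(A)+\Gamma\rad(A)\big).
\]
\end{lemma}
\begin{proof}
The cases $I=\emptyset$ and $A=\{0\}$ are trivial. Both sides are homogeneous in $A$, so we may assume that $\max\{\rad(A),\gamma(A)/\sqrt m\}=1$. The set $U=\{a\pm z:a\in A,\ z\in T\}$ has $\rad(U)\le2$ and $\gamma(U)\le\gamma(A)+\gamma(T)$. Let $G$ consist of the rows indexed by $I$, and let $D$ be its deviation on $U$, as in Theorem~\ref{thm:dev}. Then
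\[
\|D\|_{L_{2p}}\le C(\gamma(A)+\Gamma)\le2C\sqrt m .
\]
For $u\in U$ we have $|\ip u{S_Iu}|=\big|\|Gu\|^2-|I|\|u\|^2\big|\le D(D+4\sqrt m)$. By the identity
\[
4\ip a{S_Iz}=\ip{a+z}{S_I(a+z)}-\ip{a-z}{S_I(a-z)},
\]
the $L_p$-norm in the lemma is at most $\|D\|_{L_{2p}}^2+4\sqrt m\|D\|_{L_p}\le C\sqrt m(\gamma(A)+\Gamma)$. Finally, either $\rad(A)=1$ or $\gamma(A)=\sqrt m\ge\Gamma$. In both cases $\Gamma\le\gamma(A)+\Gamma\rad(A)$.
\end{proof}

\subsubsection{Bounds for the Centered Part}\label{sec:centered}
We now show that $XS$ is close to a multiple of an isometry on any set of small complexity.

\begin{proposition}\label{prop:centered}
Let $\|X\|=1$ and $r=\|X\|_F^2$. Let $T\subset\Sph^{d-1}$, $p\ge1$ and $\Gamma=\gamma(T)+\sqrt p$. Assume that $\delta:=\Gamma/\sqrt{\min\{m,r\}}\le1$. Then with probability at least $1-4e^{-p}$,
\[
\sup_{z\in T}\big|\|XSz\|^2-mr\big|\le C\delta mr .
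\]
\end{proposition}
\begin{proof}
Put $H=X^\top X$, so that $\|H\|=1$ and $\E\|Hg\|\le\|H\|_F\le\sqrt r$. We have $\|XSz\|^2=Q_1(z)+Q_2(z)$, where
\[
Q_1(z)=\sum_{i\ne j}\ip{Y_iz}{HY_jz},\qquad Q_2(z)=\sum_i\|XY_iz\|^2 .
\]

\noindent\textbf{Step 1: the off-diagonal sum.}
Given $i\ne j$, a quarter of the subsets of $[m]$ contain $i$ and omit $j$. Therefore
\begin{equation}\label{eq:decouple}
Q_1(z)=4\cdot2^{-m}\sum_{I\subset[m]}\ip{S_Iz}{HS_{I^c}z}.
\end{equation}
Fix $I$. The random set $A=HS_{I^c}T$ is independent of $S_I$. Apply Lemma~\ref{lem:bilinear} conditionally on the rows in $I^c$, and then take the $L_p$-norm over those rows. This gives
\begin{equation}\label{eq:cond}
\Big\|\sup_{z\in T}|\ip{S_Iz}{HS_{I^c}z}|\Big\|_{L_p}\le C\sqrt m\,\big(\|\gamma(A)\|_{L_p}+\Gamma\|\rad(A)\|_{L_p}\big).
\end{equation}

The same lemma bounds both norms on the right. First, $\rad(A)$ is the supremum of $|\ip a{S_{I^c}z}|$ over $a\in HB_2^d$ and $z\in T$. Since $\gamma(HB_2^d)\le\sqrt r$, $\rad(HB_2^d)=1$ and $\Gamma\le\sqrt r$,
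\[
\|\rad(A)\|_{L_p}\le C\sqrt m(\sqrt r+\Gamma)\le2C\sqrt{mr}.
\]
Second, $\gamma(A)=\E_g\sup_{z\in T}|\ip{Hg}{S_{I^c}z}|$. We use Minkowski's integral inequality and then the lemma for the one-point set $\{Hg\}$. As $\Gamma\ge1$, we obtain
\[
\|\gamma(A)\|_{L_p}\le\E_g\Big\|\sup_{z\in T}|\ip{Hg}{S_{I^c}z}|\Big\|_{L_p}\le C\sqrt m\,\Gamma\,\E\|Hg\|\le C\Gamma\sqrt{mr}.
\]
Thus the right side of \eqref{eq:cond} is at most $C\Gamma m\sqrt r\le C\delta mr$ for every $I$. By \eqref{eq:decouple}, the triangle inequality in $L_p$ and Markov's inequality, $\sup_{z\in T}|Q_1(z)|\le C\delta mr$ with probability at least $1-e^{-p}$.

\smallskip
\noindent\textbf{Step 2: the diagonal sum.}
Put $\xi_i=\|X\psi_i\|-\sqrt r$. Since $XY_iz=\ip{\psi_i}zX\psi_i-Xz$ and $\|Xz\|\le1$,
\[
\Big|\|XY_iz\|-\sqrt r\,|\ip{\psi_i}z|\Big|\le1+|\xi_i|\,|\ip{\psi_i}z| .
\]
The triangle inequality in $\R^m$ and the Cauchy--Schwarz inequality give
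\begin{equation}\label{eq:diag}
\Big|\sqrt{Q_2(z)}-\sqrt r\,\|\Psi z\|\Big|\le\sqrt m+\|\xi\|_4\|\Psi z\|_4 .
\end{equation}
We claim that each of the following bounds holds with probability at least $1-e^{-p}$:
\begin{equation}\label{eq:three}
\sup_{z\in T}\big|\|\Psi z\|-\sqrt m\big|\le C\Gamma,\qquad
\sup_{z\in T}\|\Psi z\|_4\le Cm^{1/4}\Gamma,\qquad
\|\xi\|_4\le C(m^{1/4}+\sqrt p).
\end{equation}

The first is Theorem~\ref{thm:dev}. For the second, put $\zeta_i=\sup_{z\in T}|\ip{\psi_i}z|$. Theorem~\ref{thm:dev} for a single row gives $\|\zeta_i\|_{L_{4p}}\le C\Gamma$. Hence $\|\sum_i\zeta_i^4\|_{L_p}\le Cm\Gamma^4$, and Markov's inequality applies.

For the third, note that the $\xi_i$ are independent, with $\|\xi_i\|_{\psi_2}\le C$ by Theorem~\ref{thm:HW}. A standard normal variable $g_i$ satisfies $\Pr[|g_i|>t]\ge\sqrt{2/\pi}\,e^{-(1+t)^2/2}$ for $t\ge0$. So $|\xi_i|$ is stochastically dominated by $C(1+|g_i|)$, and by independence $\|\xi\|_4$ is dominated by $C(m^{1/4}+\|g\|_4)$ for a standard Gaussian $g\in\R^m$. The function $\|g\|_4$ is $1$-Lipschitz and has mean at most $(3m)^{1/4}$. Gaussian concentration now proves the claim.

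Assume that all three bounds in \eqref{eq:three} hold. The first also yields $\|\Psi z\|_4\le\|\Psi z\|\le C\sqrt m$. Using both estimates of $\|\Psi z\|_4$, we get
\[
\|\xi\|_4\|\Psi z\|_4\le C\big(m^{1/4}\cdot m^{1/4}\Gamma+\sqrt p\cdot\sqrt m\big)\le2C\Gamma\sqrt m .
\]
By \eqref{eq:diag}, for all $z\in T$,
\[
\big|\sqrt{Q_2(z)}-\sqrt{mr}\big|\le C\Gamma(\sqrt m+\sqrt r)\le2C\delta\sqrt{mr}.
\]
Since $\delta\le1$, this implies $|Q_2(z)-mr|\le C\delta mr$. Together with Step~1, it proves the proposition.
\end{proof}

\subsubsection{Finishing the Proof of Theorem~\ref{thm:main}: Localization}\label{sec:finish}
We first prove a version of Theorem~\ref{thm:main}(a) for an arbitrary subset of the sphere.

\begin{theorem}\label{thm:sets}
Let $r=\sr(X)$, $T\subset\Sph^{d-1}$, $p\ge1$ and $\Gamma=\gamma(T)+\sqrt p$. Assume that $\delta:=\Gamma/\sqrt{\min\{m,r\}}\le1$, and put $V=\{Xz/N(z):z\in T\}$. There is a constant $C_2\ge1$ such that, with probability at least $1-5e^{-p}$,
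\[
\sup_{z\in T}\bigg|\frac{\|Zz\|^2}{N(z)^2}-1\bigg|\le C_2\Big(\delta+\frac{\gamma(V)}{\sqrt r}\Big).
\]
\end{theorem}
\begin{proof}
By scaling, assume that $\|X\|=1$. Then $N(z)^2=\|Xz\|^2+r/m$ on $T$, and \eqref{eq:expand} becomes
\[
\|Zz\|^2-N(z)^2=\frac2m\ip{Xz}{XSz}+\frac{\|XSz\|^2-mr}{m^2}.
\]
On the event of Proposition~\ref{prop:centered}, the last term has absolute value at most $C\delta r/m\le C\delta N(z)^2$.

The set $A=X^\top V$ has $\rad(A)\le1$, and $\gamma(A)\le\gamma(V)$ by \eqref{eq:contraction}. Also $\ip{Xz}{XSz}=N(z)\ip a{Sz}$ for the point $a=X^\top Xz/N(z)$ of $A$. By Lemma~\ref{lem:bilinear}, with probability at least $1-e^{-p}$, all $z\in T$ satisfy
\[
\frac2m|\ip{Xz}{XSz}|\le CN(z)\frac{\gamma(V)+\Gamma}{\sqrt m}\le CN(z)^2\,\frac{\gamma(V)+\Gamma}{\sqrt r}.
\]
The second inequality uses $N(z)\ge\sqrt{r/m}$. It remains to note that $\Gamma/\sqrt r\le\delta$.
\end{proof}

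To reach the optimal range of $m$, we need a bound on $\gamma(V)$ that does not involve $d$.

\begin{lemma}\label{lem:width}
Let $M$ be an $n\times d$ matrix whose columns have norm at most $1$. For all $\rho>0$ and $t\ge2$,
\[
\gamma\big(B_2^n\cap\rho MB_1^d\big)\le\rho t+2\|M\|_F\,e^{-t^2/4}.
\]
In particular, for $1\le s\le d$,
\begin{equation}\label{eq:width}
\gamma\big(B_2^n\cap\sqrt s\,MB_1^d\big)\le3\sqrt{s\log(ed/s)} .
\end{equation}
\end{lemma}
\begin{proof}
Let $P=\{u\in\R^n:\|M^\top u\|_\infty\le t\}$, and let $f(g)$ be the Euclidean distance from $g$ to $P$. Write $g$ as its nearest point in $P$ plus a remainder. This shows that $|\ip gv|\le\rho t+f(g)$ for every $v\in B_2^n\cap\rho MB_1^d$. It therefore suffices to bound $\E f(g)$.

Let $b_j=\|Me_j\|$. For $b_j>0$, the Gaussian tail bound and the inequality $e^{x-1}\ge x$ give
\[
\Pr\big[|\ip g{Me_j}|>t\big]\le e^{-t^2/(2b_j^2)}\le e^{-t^2/2}e^{-(b_j^{-2}-1)}\le b_j^2e^{-t^2/2}.
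\]
The final bound also holds when $b_j=0$. By \v{S}id\'ak's inequality, and since $1-x\ge e^{-2x}$ on $[0,1/2]$,
\[
\Pr[g\in P]\ge\prod_j\big(1-b_j^2e^{-t^2/2}\big)\ge\exp\big(-2\|M\|_F^2e^{-t^2/2}\big).
\]
On the other hand, $f$ is $1$-Lipschitz and vanishes on $P$. Gaussian concentration thus gives $\Pr[g\in P]\le\exp(-(\E f)^2/2)$. Comparing the two bounds, we find that $\E f\le2\|M\|_Fe^{-t^2/4}$.

For \eqref{eq:width}, take $t=2\sqrt{\log(ed/s)}$ and use $\|M\|_F\le\sqrt d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(a) Assume that $\|X\|=1$, and let $r=\sr(X)\ge q$. We apply Theorem~\ref{thm:sets} with $T=T_s$ and $p=\log(5/\beta)$, which satisfies $1\le p\le L$. By \eqref{eq:width} with $M=\Id_d$, we have $\Gamma\le4\sqrt L$. Hence $\delta\le4\eps/\sqrt{C_0}\le1$ for large $C_0$.

On $T_s$ we have $N(z)\ge\max\{\|Xz\|,\sqrt{r/m}\}$, and so
\begin{equation}\label{eq:V}
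V\subset B_2^n\cap\sqrt{sm/r}\,XB_1^d .
\end{equation}
The columns of $X$ have norm at most $1$. Apply Lemma~\ref{lem:width} with $M=X$ and $t=2\sqrt{\log(6C_2/\eps)}$, noting that $2\le t\le C\sqrt{\log(1/\eps)}$. We obtain
\[
\frac{\gamma(V)}{\sqrt r}\le\frac{t\sqrt{sm}}{r}+2e^{-t^2/4}\le\frac{C\eps}{C_0}+\frac{\eps}{3C_2}.
\]
If $C_0$ is large enough, then $C_2(\delta+\gamma(V)/\sqrt r)\le\eps$. This proves the two-sided estimate, and the RE bound follows from \eqref{eq:Ts}.

(b) If $\rank(X)\le q$, then $\Delta_q(X)=0$ and there is nothing to prove. If $\sr(X)\ge q$, use (a). In the remaining case, consider the continuous function
\[
F(\tau)=\sum_i\min\{\sigma_i^2/\tau^2,1\},\qquad 0<\tau\le\sigma_1 .
\]
It equals $\rank(X)>q$ for small $\tau$, and $F(\sigma_1)=\sr(X)<q$. Choose $\tau$ with $F(\tau)=q$. Let $X_\tau$ have the singular vectors of $X$ and the singular values $\min\{\sigma_i,\tau\}$. Then $\sr(X_\tau)=q$, and $\|Xu\|\ge\|X_\tau u\|$ for all $u$. At most $q$ of the $\sigma_i$ exceed $\tau$, because each of them contributes $1$ to $F(\tau)$. Hence $\|X_\tau\|_F\ge\Delta_q(X)$. By part (a) for $X_\tau$, with probability at least $1-\beta$, all $z\in T_s$ satisfy
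\[
\|X\Phi^\top\Phi z\|\ge\|X_\tau\Phi^\top\Phi z\|\ge(1-\eps)\frac{\|X_\tau\|_F}{\sqrt m}\ge(1-\eps)\frac{\Delta_q(X)}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:ext}
Theorem~\ref{thm:sets} has two further consequences. We keep the normalization $\|X\|=1$.

First, suppose that the columns of $X$ have equal norms and that $m\le d$. Then \eqref{eq:V} and \eqref{eq:width}, with $M=\sqrt{d/r}\,X$, give $\gamma(V)\le3\sqrt L$. For such designs, Theorem~\ref{thm:main}(a) holds as soon as $\min\{m,\sr(X)\}\ge CL/\eps^2$.

Second, every $T$ satisfies $\gamma(V)\le\sqrt{m/r}\,\gamma(T)$ by \eqref{eq:contraction}. The error in Theorem~\ref{thm:sets} is therefore at most $C\Gamma(1/\sqrt m+\sqrt m/r)$. So for fixed $\eps$, formula \eqref{eq:informal} holds on an arbitrary set $T\subset\Sph^{d-1}$ whenever $\Gamma^2\lesssim m\lesssim r^2/\Gamma^2$. This covers, for example, the cones that arise from group sparsity and from low rank.
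\end{remark}

\subsection{Proof of Theorem~\ref{thm:converse}}
Let $c_0$ be the constant of Lemma~\ref{lem:kernel}. We take $c_1<\min\{c_0/8,1/4\}$, and decrease it further below.

If $m<c_0\ell$, then Lemma~\ref{lem:kernel} provides a nonzero vector of the RE cone in the kernel of $\Phi$, so $\RE(Z,k,\alpha)=0$. This proves (a). In (b) we may therefore assume that $m\ge c_0\ell$, and also that $q\ge1$.

Split the columns of $X$ into the leading ones, the remaining diagonal ones, and the zero block:
\[
I_1=[\min\{2q,n\}],\qquad I_2=[n]\setminus I_1,\qquad I_3=[d]\setminus[n].
\]
Note that $|I_3|\ge d/2\ge k$. We construct a vector of the cone for which the leading columns contribute nothing to $Zz$, without looking at $\Phi_{I_2}$.

\begin{lemma}\label{lem:witness}
With probability at least $1-e^{-2q}$ over the columns $\Phi_{I_1\cup I_3}$, there are a vector $z$ supported in $I_1\cup I_3$ and a set $J$ of size $k$ such that
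\[
\|z_J\|=1,\qquad\|z_{J^c}\|_1\le\|z_J\|_1,\qquad\Phi_{I_1}^\top\Phi z=0,\qquad\|\Phi z\|\le C .
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $\sqrt{km}\le\ell$.} The number of rows of $\Phi_{I_1}^\top\Phi_{I_3}$ is at most
\[
2q\le4c_1\ell<c_0\ell/2\le c_0k\log(e|I_3|/k).
\]
By Lemma~\ref{lem:kernel}, there is a nonzero $z$ supported in $I_3$ with $\Phi_{I_1}^\top\Phi z=0$ and $\|z_{J^c}\|_1\le\|z_J\|_1$, where $J$ indexes $k$ coordinates of largest absolute value. Normalize it so that $\|z_J\|=1$. Then $\|z\|_1\le2\sqrt k$ and
\[
\|z_{J^c}\|^2\le\|z_{J^c}\|_\infty\|z_{J^c}\|_1\le\|z_J\|_1^2/k\le1 .
\]
Thus $z\in2(B_2^d\cap\sqrt kB_1^d)$. Apply Theorem~\ref{thm:dev}, with $p=2q\le\ell$, to the vectors of this set that are supported in $I_3$. Together with \eqref{eq:width}, it gives $\|\Phi z\|\le2+C\sqrt{\ell/m}$ with the required probability. This is bounded by a constant because $m\ge c_0\ell$.

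\emph{Case 2: $\sqrt{km}>\ell$.} Now $m>k$, and $q\le2c_1\sqrt{km}\le2c_1m$. Fix $J\subset I_3$ of size $k$, and let $u=k^{-1/2}\sum_{j\in J}e_j$. The orthonormal vectors $u$ and $e_j$, $j\in I_1$, span a subspace of dimension at most $3q$. Apply Theorem~\ref{thm:dev} to its unit sphere. With probability at least $1-e^{-2q}$, the Gram matrix of $(\Phi_{I_1}\ \ \Phi u)$ differs from the identity by at most $\eta=C\sqrt{q/m}$ in spectral norm. For small $c_1$ we have $\eta\le1/2$, and then
\[
\|(\Phi_{I_1}^\top\Phi_{I_1})^{-1}\|\le2,\qquad\|\Phi_{I_1}^\top\Phi u\|\le\eta .
\]
Let $x=-(\Phi_{I_1}^\top\Phi_{I_1})^{-1}\Phi_{I_1}^\top\Phi u$, viewed as a vector supported in $I_1$, and put $z=u+x$. Then $\Phi z$ is the projection of $\Phi u$ onto the orthogonal complement of the range of $\Phi_{I_1}$. Hence $\Phi_{I_1}^\top\Phi z=0$ and $\|\Phi z\|\le\|\Phi u\|\le2$. Finally, $\|z_J\|=1$, and for small $c_1$,
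\[
\|z_{J^c}\|_1=\|x\|_1\le\sqrt{2q}\cdot2\eta\le\frac{Cq}{\sqrt m}\le2Cc_1\sqrt k\le\sqrt k=\|z_J\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}(b)}]
Condition on columns $\Phi_{I_1\cup I_3}$ for which the conclusion of Lemma~\ref{lem:witness} holds, and fix $z$ and $J$. The vector $v=\Phi z$ is now deterministic, and $\RE(Z,k,\alpha)\le\|Zz\|$. Since $\Phi_{I_1}^\top v=0$ and $X_{I_3}=0$,
\[
Zz=X\Phi^\top v=m^{-1/2}X_{I_2}\Psi_{I_2}^\top v .
\]
This vanishes if $I_2=\emptyset$ or $v=0$. Otherwise $I_1=[2q]$, and the coordinates of $\Psi_{I_2}^\top v/\|v\|$ are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $C$. By Theorem~\ref{thm:HW}, with conditional probability at least $1-e^{-2q}$,
\[
\|Zz\|\le\frac{\|v\|}{\sqrt m}\big(\Delta_{2q}(X)+C\sqrt q\,\sigma_{2q+1}\big)\le C_1\frac{\Delta_q(X)}{\sqrt m}.
\]
Here we used $q\sigma_{2q+1}^2\le\Delta_q(X)^2$. The total failure probability is at most $2e^{-2q}\le e^{-q}$.
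\end{proof}

\section{Applications to Sparse Linear Regression}\label{sec:apps}
In this section we assume the hypotheses of Theorem~\ref{thm:main}(a) with $\alpha=7$ and $\eps=1/2$. The vector $\theta^\star$ is $k$-sparse. The noise $w$ is independent of $\Phi$ and has independent centered coordinates with $\psi_2$-norm at most $\nu>0$. We study
\[
\hat\theta\in\operatorname*{argmin}_{\theta\in\R^d}\ \frac1n\|y-Z\theta\|^2+\lambda\|\theta\|_1,\qquad h=\hat\theta-\theta^\star .
\]
For a sufficiently large constant $C_3$, put
\[
\kappa=\frac{\|X\|_F}{\sqrt m},\qquad\mu^2=1+\max_j\frac{\|Xe_j\|^2}{\kappa^2},\qquad\Lambda=C_3\,\nu\mu\kappa\sqrt{\log(2d/\beta)} .
\]
We have $\mu^2\le2$ if $m\le\sr(X)$, and also if $m\le d$ and the columns of $X$ have equal norms.

On the event of Theorem~\ref{thm:main}(a), the columns of $Z$ have norm at most $2\mu\kappa$. The subgaussian tail bound for $w$ and a union bound over the columns then control $Z^\top w$. So with probability at least $1-2\beta$,
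\begin{equation}\label{eq:event}
\|Z^\top w\|_\infty\le\Lambda,\quad\text{and}\quad\|Zz\|^2\ge\tfrac12\big(\|Xz\|^2+\kappa^2\|z\|^2\big)\ \text{ whenever }\|z\|_1\le8\sqrt k\|z\| .
\end{equation}
We also need the usual basic inequality for the Lasso. Let $b=\|y-Z\theta^\star-w\|$, and suppose that $\lambda=4\Lambda'/n$ with $\Lambda'\ge\Lambda$. Compare the objective at $\hat\theta$ and at $\theta^\star$, and use $\|\theta^\star\|_1-\|\hat\theta\|_1\le2\sqrt k\|h\|-\|h\|_1$. On the event \eqref{eq:event}, this gives
\begin{equation}\label{eq:basic}
\|Zh\|^2+2\Lambda'\|h\|_1\le2b\|Zh\|+8\Lambda'\sqrt k\,\|h\| .
\end{equation}

\subsection{Application 1: Estimation with the Random Design $Z$}
\begin{proposition}
Let $y=Z\theta^\star+w$ and $\lambda=4\Lambda/n$. With probability at least $1-2\beta$,
\[
\|\hat\theta-\theta^\star\|\le C\nu\mu\,\frac{\sqrt{mk\log(2d/\beta)}}{\|X\|_F}.
\]
\end{proposition}
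\begin{proof}
Here $b=0$ and $\Lambda'=\Lambda$, so \eqref{eq:basic} gives $\|h\|_1\le4\sqrt k\|h\|$. Then \eqref{eq:event} and \eqref{eq:basic} yield $\kappa^2\|h\|^2/2\le8\Lambda\sqrt k\|h\|$. Hence $\|h\|\le16\Lambda\sqrt k/\kappa^2$.
\end{proof}

\subsection{Application 2: Prediction from Compressed Features}
Now the responses are generated by $X$, but the estimator sees only $y$, $\Phi$ and $X\Phi^\top$. The term $\|Xz\|^2$ in \eqref{eq:event} lets us pass from $\|Zh\|$ to $\|Xh\|$ at the cost of a constant.

\begin{proposition}
Let $y=X\theta^\star+w$ with $\|\theta^\star\|\le1$, and let $\lambda=4\Lambda'/n$ with $\Lambda'=\Lambda+\kappa^2/\sqrt k$. With probability at least $1-3\beta$,
\[
\frac1n\|X\hat\theta-X\theta^\star\|^2\le C\bigg(\frac{\|X\|_F^2}{nm}+\frac{\nu^2\mu^2k\log(2d/\beta)}{n}\bigg).
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:bilinear} with $T=B_2^d\cap\sqrt kB_1^d$, $A=X^\top B_2^n$ and $p=\log(e/\beta)$. Here $\gamma(A)\le\|X\|_F$, $\rad(A)=\|X\|$, and $\Gamma\le4\sqrt L\le\sqrt{\min\{m,\sr(X)\}}$. Since $Z-X=XS/m$, with probability at least $1-\beta$,
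\begin{equation}\label{eq:approx}
\|(Z-X)z\|\le C\kappa\qquad\text{for all } z\in B_2^d\cap\sqrt kB_1^d .
\end{equation}
Assume that \eqref{eq:event} and \eqref{eq:approx} hold. Then $b=\|(X-Z)\theta^\star\|\le C\kappa$, and \eqref{eq:basic} implies
\begin{equation}\label{eq:basic2}
\tfrac12\|Zh\|^2+2\Lambda'\|h\|_1\le C\kappa^2+8\Lambda'\sqrt k\,\|h\| .
\end{equation}

If $\|h\|_1\le8\sqrt k\|h\|$, then \eqref{eq:event} and \eqref{eq:basic2} give
\[
\tfrac14\|Xh\|^2+\tfrac14\kappa^2\|h\|^2\le C\kappa^2+\tfrac14\kappa^2\|h\|^2+64k(\Lambda')^2/\kappa^2 .
\]
Hence $\|Xh\|^2\le C(\kappa^2+k\Lambda^2/\kappa^2)$, which is the claim.

If $\|h\|_1>8\sqrt k\|h\|$, then \eqref{eq:basic2} gives $\frac12\|Zh\|^2+\Lambda'\|h\|_1\le C\kappa^2$. Thus $\|Zh\|\le C\kappa$ and $\|h\|_1\le C\sqrt k$, and therefore $\|h\|\le C$. By \eqref{eq:approx}, $\|Xh\|\le\|Zh\|+\|(Z-X)h\|\le C\kappa$.
\end{proof}

\begin{thebibliography}{20}

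\bibitem[Bartlett et~al.(2020)]{BLLT}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences}, 117, 2020.

\bibitem[Bellec(2019)]{Bel}
P.~C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli}, 25, 2019. arXiv:1705.10696.

\bibitem[Bickel et~al.(2009)]{BRT}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Bourgain and Tzafriri(1987)]{BT}
J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel Journal of Mathematics}, 57:137--224, 1987.

\bibitem[Cohen et~al.(2016)]{CNW}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. arXiv:1507.02268.

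\bibitem[Foucart et~al.(2010)]{FPRU}
S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{Journal of Complexity}, 26:629--640, 2010. Numbering as in arXiv:1002.0672.

\bibitem[Gluskin(1989)]{Glu}
E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik}, 64:85--96, 1989.

\bibitem[Jeong et~al.(2022)]{JLPY}
H.~Jeong, X.~Li, Y.~Plan, and \"O.~Y{\i}lmaz. Sub-Gaussian matrices on sets: optimal tail dependence and applications. \emph{Communications on Pure and Applied Mathematics}, 75, 2022. arXiv:2001.10631.

\bibitem[Kasiviswanathan and Rudelson(2018)]{KR18}
S.~P. Kasiviswanathan and M.~Rudelson. Restricted eigenvalue from stable rank with applications to sparse linear regression. In \emph{COLT}, PMLR 75:1011--1041, 2018. Numbering as in arXiv:1707.08092.

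\bibitem[Kasiviswanathan and Rudelson(2019)]{KR19}
S.~P. Kasiviswanathan and M.~Rudelson. Restricted isometry property under high correlations. arXiv:1904.05510, 2019.

\bibitem[Ledoux(2001)]{Led}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Liaw et~al.(2017)]{LMPV}
C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017. Numbering as in arXiv:1603.00897.

\bibitem[Mendelson(2016)]{Men}
S.~Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Processes and their Applications}, 126:3652--3680, 2016.

\bibitem[Oliveira(2016)]{Oli}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.

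\bibitem[Raskutti et~al.(2010)]{RWY}
G.~Raskutti, M.~J. Wainwright, and B.~Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{Journal of Machine Learning Research}, 11:2241--2259, 2010.

\bibitem[Rudelson and Vershynin(2013)]{RV}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18, 2013.

\bibitem[Rudelson and Zhou(2013)]{RZ}
M.~Rudelson and S.~Zhou. Reconstruction from anisotropic random measurements. \emph{IEEE Transactions on Information Theory}, 59:3434--3447, 2013.

\bibitem[{\v{S}}id\'ak(1967)]{Sid}
Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

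\end{thebibliography}

\appendix
\section{Additional Preliminaries}\label{app:prelim}
\noindent\textbf{Background on Gaussian Vectors.} Let $g$ be a standard Gaussian vector.
\begin{itemize}
\item \emph{Concentration} \citep{Led}. If $f$ is $1$-Lipschitz and $t\ge0$, then each of the events $f(g)\ge\E f(g)+t$ and $f(g)\le\E f(g)-t$ has probability at most $e^{-t^2/2}$.
\item \emph{\v{S}id\'ak's inequality} \citep{Sid}. For any vectors $a_1,\dots,a_d$ and any $t>0$,
\[
\Pr\big[|\ip g{a_j}|\le t\text{ for all }j\big]\ge\prod_j\Pr\big[|\ip g{a_j}|\le t\big].
\]
\item \emph{Contraction.} The Sudakov--Fernique inequality \citep[Section~7.2]{Ver}, applied to $A\cup(-A)$, shows that for every matrix $M$ and every bounded set $A$,
\begin{equation}\label{eq:contraction}
\gamma(MA)\le\|M\|\,\gamma(A).
\end{equation}
\end{itemize}

\noindent\textbf{Background on Kernels of Wide Matrices.}
\begin{lemma}[\citealp{FPRU}]\label{lem:kernel}
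There is an absolute constant $c_0>0$ with the following property. Let $2\le k\le d'$, and let $M$ be an $m'\times d'$ matrix with $m'<c_0k\log(ed'/k)$. Then there is a nonzero $z$ with $Mz=0$ and $\|z_{J^c}\|_1\le\|z_J\|_1$, where $J$ indexes $k$ coordinates of $z$ of largest absolute value.
\end{lemma}
\begin{proof}
Take $c_0\le1$, so that $m'<d'$. If there is no such $z$, then $M$ has the null space property of order $k$. In particular any $k$ columns are independent, so $m'\ge k$. If $d'>4k$, then Lemmas~2.2 and~2.4 of \citet{FPRU} also give $m'\ge j\log(d'/(4j))/\log9$ with $j=\lfloor k/2\rfloor$. For small $c_0$, the first bound contradicts the hypothesis when $d'\le4k$, and the second does so when $d'>4k$.
\end{proof}

\end{document}
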